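# A Short Proof of the Sup-norm Minimax Lower Bound for $k$-Monotone Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lebair and Shen proved that a $k$-monotone function in a Hölder class of order $r\in(k-1,k]$, observed at equally spaced points with Gaussian noise, cannot be estimated in the sup-norm at a minimax rate faster than $(\log n/n)^{r/(2r+1)}$. This paper gives a short, self-contained proof for every $k\in\mathbb N$ and every such $r$. The hypotheses are ordinary smooth bumps added to one base function, whose $k$th derivative is the sum of the absolute values of the $k$th derivatives of the bumps. The shape constraint then holds by inspection, and the Hölder condition follows from one covering estimate. The pigeonhole principle and the Cauchy–Schwarz inequality complete the proof.**

## I. INTRODUCTION

A function on an interval is called $k$-monotone when its derivative of order $k-1$ is nondecreasing, so $k=1$ gives monotonicity and $k=2$ gives convexity. Whether such constraints improve minimax rates is a question going back at least to Kiefer [4]. For equally spaced Gaussian regression over a Hölder class of order $r\in(k-1,k]$, the unconstrained sup-norm rate is $(\log n/n)^{r/(2r+1)}$ [9]. Lebair, Shen and Wang [8] showed that convexity does not improve this rate. Lebair and Shen [7] did the same for every $k$, in work that first appeared in the thesis [5]. A matching $k$-monotone estimator is given in [6].

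The only earlier proof known to us that covers all $k$ and $r$ is that of [5], [7]. It builds the $(k-1)$th derivatives of the hypotheses by a recursion on $2^k$ cells. Three lemmas then show that the differences between hypotheses remain localized, and have the right size, after $k-1$ integrations. The cases $r<k$ and $r=k$ need separate constructions, the Hölder condition for $r<k$ is checked on three ranges of distances, and a general Kullback divergence theorem gives the conclusion.

We work in the opposite order. We first choose the differences to be bumps $b_1,\dots,b_M$, whose supports and sizes are evident. We then fit a base function to them by setting
$$f_0^{(k)}=\sum_{\ell=1}^M |b_\ell^{(k)}|,\qquad f_j=f_0+b_j .$$
Each $f_j$ is $k$-monotone because $|u|+u\ge0$. This choice removes the recursion and the three lemmas, and a single estimate verifies the Hölder condition for all $r\in(k-1,k]$ and all distances. No lower bound theorem is quoted.

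The remaining ingredients come from earlier work. Disjoint bumps are the classical device for sup-norm lower bounds; see Khas'minskii [3] and [9, Ch. 2]. The sparse placement of the perturbations, on about $h^{-(r-k+1)}$ intervals of length about $h$, is taken from [7], [8]. Perturbing a base function that leaves room in the constraint is also familiar. For instance, Dümbgen [1] uses staircase, linear and quadratic base functions for monotone and convex confidence bands, and remarks that Khas'minskii's argument bounds the width of such bands from below at the above rate. Our testing step is a standard second moment argument, a form of the $\chi^2$ analogue of Fano's inequality [2, Example II.5].

Section II states the theorem, Section III defines the hypotheses, and Section IV gives the proof. Section V records two consequences.

*Notation:* We write $\|g\|_\infty$ for the supremum of $|g|$ over its domain, $g^{(q)}$ for the $q$th derivative, $\lambda$ for Lebesgue measure, and $\mathbf 1_U$ for the indicator of a set $U$. For integers $p\le q$, let $[p:q]:=\{p,\dots,q\}$.

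## II. PROBLEM FORMULATION

Let $k\in\mathbb N$, $r\in(k-1,k]$ and $L,\sigma>0$, and put $\gamma:=r-k+1\in(0,1]$. The class $\mathcal S_k$ consists of the functions $f:[0,1]\to\mathbb R$ for which $f^{(k-1)}$ exists almost everywhere and is nondecreasing where it exists. The Hölder class $H_L^r$ consists of those with
$$|f^{(k-1)}(x)-f^{(k-1)}(y)|\le L|x-y|^\gamma\quad\text{for all }x,y\in[0,1].$$
As in [7], let $\mathcal S_{k,H}(r,L):=\mathcal S_k\cap H^r_L$. We observe
$$y_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=i/n,\quad i\in[0:n], \tag{1}$$
where the $\epsilon_i$ are independent standard normal variables. An estimator is any function $\hat f_n$ on $[0,1]$ computed from the data, with the usual convention that its loss $\|\hat f_n-f\|_\infty$ is measurable.

**Theorem II.1.** *Let $k\in\mathbb N$, $r\in(k-1,k]$ and $L,\sigma>0$. In the model (1), there is a constant $c=c(k,r,L,\sigma)>0$ such that*
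$$\liminf_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{f\in\mathcal S_{k,H}(r,L)}\Big(\frac n{\log n}\Big)^{\frac r{2r+1}}\,\mathbb E\|\hat f_n-f\|_\infty\ \ge\ c, \tag{2}$$
*where the infimum is over all estimators.*

Restricting the infimum to estimators in $\mathcal S_k$ can only increase it, so this contains [7, Theorem II.1].

For $n\ge3$, set
$$h:=\Big(\frac{\log n}{n}\Big)^{\frac1{2r+1}}\in(0,1),\qquad M:=\lfloor h^{-\gamma}\rfloor\ge1 .$$
Following the plan of [7], we find a small constant $a>0$, a base function $f_0$, and hypotheses $f_1,\dots,f_M$ such that, for distinct $j,\ell\in[1:M]$,

- **(C1)** $f_j\in\mathcal S_{k,H}(r,L)$;
- **(C2)** $\|f_j-f_\ell\|_\infty=ah^r$;
- **(C3)** $\sum_{i=0}^n\big(f_j(x_i)-f_0(x_i)\big)^2\le2a^2\log n$.

## III. CONSTRUCTION OF HYPOTHESIS FUNCTIONS

### A. Construction of the Bumps

Take a nonzero $\varphi\in C^k(\mathbb R)$ that vanishes outside $(0,1)$, for example $\varphi(x)=\max\{x(1-x),0\}^{k+1}$. After multiplying it by a small positive constant, independent of $n$, we may assume that
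$$\|\varphi^{(k)}\|_\infty\le\frac L4\qquad\text{and}\qquad \frac{2a^2}{\sigma^2}<\frac{\gamma}{2r+1},\quad\text{where } a:=\|\varphi\|_\infty . \tag{3}$$
For $j\in[1:M]$, let $t_j:=(j-1)/M$ and
$$I_j:=(t_j,\,t_j+h),\qquad b_j(x):=h^r\varphi\Big(\frac{x-t_j}{h}\Big).$$
Since $Mh\le h^{1-\gamma}\le1$, the $I_j$ are disjoint subintervals of $[0,1]$. The bump $b_j$ and its first $k$ derivatives vanish outside $I_j$. Let $U:=I_1\cup\dots\cup I_M$.

**Lemma III.1.** *Every interval $J\subseteq[0,1]$ of length $t>0$ satisfies $\lambda(U\cap J)\le2h^{1-\gamma}t^\gamma$.*

*Proof.* The set $U$ lies in a $1/M$-periodic set of measure $h$ per period. Cut $J$ into $\lceil Mt\rceil$ equal pieces. Each has length at most $\min\{t,1/M\}$, so it meets $U$ in measure at most $\min\{t,h\}$. Hence
$$\lambda(U\cap J)\le(Mt+1)\min\{t,h\}\le Mht+h^{1-\gamma}t^\gamma\le2h^{1-\gamma}t^\gamma,$$
where the last step uses $Mh\le h^{1-\gamma}$ and $t\le t^\gamma$. $\square$

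### B. Construction of the Hypotheses

Define $f_0\in C^k[0,1]$ by
$$f_0^{(k)}=\sum_{\ell=1}^M|b_\ell^{(k)}|,\qquad f_0^{(q)}(0)=0\ \text{ for } q\in[0:k-1],$$
and put $f_j:=f_0+b_j$ for $j\in[1:M]$. By (3), $|b_\ell^{(k)}|\le\frac L4h^{\gamma-1}\mathbf 1_{I_\ell}$. Since the $I_\ell$ are disjoint,
$$0\ \le\ f_j^{(k)}\ \le\ \frac L2\,h^{\gamma-1}\,\mathbf 1_U . \tag{4}$$

## IV. PROOF OF THE MAIN RESULT

*Proof of Theorem II.1.* We check the three conditions and then deduce (2).

(1) For $0\le x<y\le1$, integrating (4) over $[x,y]$ and applying Lemma III.1 gives
$$0\le f_j^{(k-1)}(y)-f_j^{(k-1)}(x)\le L(y-x)^\gamma .$$
This is (C1).

(2) The difference $f_j-f_\ell=b_j-b_\ell$ consists of two disjoint bumps of height $ah^r$. This is (C2).

(3) We have $nh\ge nh^{2r+1}=\log n\ge1$, so $I_j$ contains at most $nh+1\le2nh$ design points. Thus $\sum_i b_j(x_i)^2\le2nh\cdot a^2h^{2r}=2a^2\log n$. This is (C3).

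Now let $P_j$ and $\mathbb E_j$ denote the law of the data and the expectation when $f=f_j$. Fix any estimator $\hat f_n$. By (C2), the events
$$A_j:=\big\{\|\hat f_n-f_j\|_\infty<ah^r/2\big\},\qquad j\in[1:M],$$
are disjoint, so some $j$ has $P_0(A_j)\le1/M$. For this $j$, put $v_i:=b_j(x_i)/\sigma$ and $z_i:=(y_i-f_0(x_i))/\sigma$. The $z_i$ are independent standard normal variables under $P_0$, and
$$Z:=\frac{dP_j}{dP_0}=\exp\sum_i\Big(v_iz_i-\frac{v_i^2}2\Big).$$
Hence $\mathbb E_0Z^2=\exp\sum_iv_i^2\le n^{2a^2/\sigma^2}$ by (C3). The Cauchy–Schwarz inequality gives
$$P_j(A_j)=\mathbb E_0\big(Z\mathbf 1_{A_j}\big)\le\Big(\frac{n^{2a^2/\sigma^2}}{M}\Big)^{1/2}=:\delta_n . \tag{5}$$
The number $\delta_n$ does not depend on the estimator. It tends to $0$ by (3), because $M\ge\frac12(n/\log n)^{\gamma/(2r+1)}$. By (C1) and (5),
$$\sup_{f\in\mathcal S_{k,H}(r,L)}\mathbb E\|\hat f_n-f\|_\infty\ \ge\ \mathbb E_j\|\hat f_n-f_j\|_\infty\ \ge\ (1-\delta_n)\,\frac a2\,h^r .$$
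Since $h^r=(\log n/n)^{r/(2r+1)}$, this proves (2) with $c=a/2$. $\square$

## V. IMPLICATIONS AND EXTENSIONS

As observed in [7, Corollary V.1], the upper bound of [6, Theorem 4.1] shows that the rate in Theorem II.1 is exact. We do not reprove that upper bound.

The two further lower bounds in [7, Corollaries V.2 and V.3] follow from our hypotheses without change. The first concerns constraints of lower order.

**Corollary V.1.** *In the setting of Theorem II.1, the bound (2) remains true with $\mathcal S_{k,H}(r,L)$ replaced by $\mathcal S_1\cap\dots\cap\mathcal S_k\cap H_L^r$. In particular, it holds over $\mathcal S_p\cap H^r_L$ for each $p\in[1:k]$.*

*Proof.* The derivatives of $f_j$ of order below $k$ vanish at $0$, and $f_j^{(k)}\ge0$. Repeated integration gives $f_j^{(p)}\ge0$, and hence $f_j\in\mathcal S_p$, for every $p\in[1:k]$. $\square$

For the second, let $\mathcal W(k,L)$ be the Sobolev class of functions on $[0,1]$ with $f^{(k-1)}$ absolutely continuous and $\int_0^1(f^{(k)})^2\le L^2$.

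**Corollary V.2.** *In the setting of Theorem II.1 with $r=k$, the bound (2) remains true with $\mathcal S_{k,H}(r,L)$ replaced by $\mathcal S_p\cap\mathcal W(k,L)$, for each $p\in[1:k]$.*

*Proof.* Here $\gamma=1$, so (4) gives $|f_j^{(k)}|\le L/2$ and $f_j\in\mathcal W(k,L)$. The previous proof shows that $f_j\in\mathcal S_p$. $\square$

We make no claim that the rate in Corollary V.2 is exact.

## VI. CONCLUSION

For equally spaced Gaussian regression with $r\in(k-1,k]$, the classical bumps suffice to prove the $k$-monotone sup-norm lower bound. They need only be spaced about $h^\gamma$ apart and added to a base function whose $k$th derivative dominates theirs. One construction then covers every $k$ and every such $r$, and yields the lower bounds of [7] for Hölder and Sobolev classes.
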